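# A Nearly Sharp Trade-off between Setup and Iteration for Linear Solvers of a Convection-Dominated Saddle Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the central-difference Oseen problem on a $q\times q$ grid, with an arbitrary bounded divergence-free wind and mesh Péclet number $1\le \mathrm{Pe}\le q$. The grid is divided between two processors of unlimited computing power. Suppose that a deterministic solver is linear in the right-hand side and exchanges $t$ bits per interface node during its setup, where $1\le t\le\mathrm{Pe}$. We prove that it then needs $\Omega(\mathrm{Pe}/(t\log q))$ further messages in the worst case. A shift-splitting iteration with a compressed Schur complement attains this bound up to logarithmic factors whenever $t\ge C\log^5q$. For arbitrary nonlinear and randomized algorithms we prove a weaker bound that is still polynomial in $\mathrm{Pe}$. The lower bounds are unconditional and use winds that vary on the scale of the grid.

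**AMS subject classifications:** 65F10, 65F08, 65N22, 68Q17

**Key words:** Nonsymmetric saddle point problems, shift-splitting, mesh Péclet number, communication complexity, lower bounds.

## 1. Introduction

We study the saddle point system

$$\mathscr A\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\0\end{pmatrix},\qquad A=\frac1{\mathrm{Pe}}L+S,\tag{1.1}$$

on a $q\times q$ grid. Here $L$ is the five-point Laplacian, $S$ is the skew-symmetric central-difference convection matrix of a divergence-free wind, and $-B$ is a discrete divergence. For mesh size $h$ and viscosity $\nu$, the mesh Péclet number is $\mathrm{Pe}=h/(2\nu)$.

Such systems come from the Picard linearization of the Navier–Stokes equations; see [7]. The available solvers include Hermitian and skew-Hermitian splitting [4], shift-splitting [5, 10], Schur complement preconditioners [16] and augmented Lagrangian methods [8]. Dou, Yin and Liao [15] introduced the fast shift-splitting (FSS) iteration, which needs only symmetric positive definite solves. They found it fast at moderate viscosity, but it failed, along with two related iterations, in a finite element test at $\nu=0.001$. They named the dominant skew-symmetric part as a possible cause and suggested triangular splittings [18] instead. This raises a question that the analysis of individual splittings cannot settle: can any scalable iteration be insensitive to a dominant skew-symmetric part?

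Lower bounds are known for particular domain decomposition methods [9], for computations with a given dependency graph [26], and for algorithms restricted to matrix-vector products [14]. There are also communication bounds for unstructured matrices [2, 13, 28]. None of these covers all preconditioners for a fixed discretized flow problem.

We answer the question for (1.1) by measuring what a solver sends across the middle of the grid. A scalable solver sends roughly one interface's worth of data during its setup and uses a few messages per step. A direct solver sends a whole Schur complement and then needs no iteration. We determine the trade-off between these extremes. Let $1\le t\le\mathrm{Pe}\le q$.

1. Every deterministic method that is linear in $f$ and exchanges $qt$ bits in its setup needs at least $c\,\mathrm{Pe}/(t\log q)$ messages to reach a fixed accuracy for all winds (Theorem 4.3).
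2. If $t\ge C\log^5q$, a shift-splitting iteration with that setup needs at most $C(\mathrm{Pe}/t)\log^6q$ messages (Theorem 3.1).
3. If $t\ge\log q$, any algorithm, even a nonlinear or randomized one, that uses $r$ messages and $qt$ bits in total must satisfy $r^{5/2}t\ge c\,\mathrm{Pe}$ (Theorem 5.1).

For the best linear methods, therefore, up to logarithmic factors,

$$(\text{setup bits per interface node})\times(\text{number of messages})\approx\mathrm{Pe}.$$

The governing quantity is the mesh Péclet number, rather than the Reynolds number, which is of order $q\,\mathrm{Pe}$.

Several ingredients have predecessors. The shift we use is artificial viscosity, as in defect correction [17]. The local spaces are of the kind introduced in [3], and we bound their dimension by refining the nested Caccioppoli argument of [6]; see [25] for Péclet-robust estimates on flow-aligned sets. Encoding matrices in structured systems is in the spirit of [20]. The entropy method of Section 4.2 is borrowed from quantum communication complexity [1, 12], and Section 5 follows the scheme of round elimination for pointer chasing [23].

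Section 2 describes the cost model and the iteration, and Section 3 analyzes the iteration. Sections 4 and 5 prove the lower bounds for linear and for arbitrary methods. Section 6 states what remains open.

## 2. The Compressed Shift-Splitting Iteration Method

Norms are Euclidean or spectral unless indicated, and distances on the grid are taken in the maximum norm. The letters $c,C$ denote positive absolute constants, and $q$ exceeds an absolute constant.

Let $Q=\{1,\dots,q\}^2$, and extend functions on $Q$ by zero. A *wind* is a function $w(x,y)=-w(y,x)$ on the lattice edges meeting $Q$ such that

$$|w(x,y)|\le1,\qquad\sum_{y\sim x}w(x,y)=0\quad(x\in Q).$$

For $u=(u_1,u_2)$ and $x\in Q$, put

$$(Lu)(x)=\sum_{y\sim x}(u(x)-u(y)),\quad (Su)(x)=\sum_{y\sim x}w(x,y)u(y),\quad Bu=-D_1u_1-D_2u_2,$$

where $D_i\psi(x)=\psi(x+e_i)-\psi(x)$. The wind $w(x,x+e_i)=1$ gives Example 5.1 of [15], up to scaling. Appending dependent rows to $B$, as in the singular Example 5.2 of [15], does not change the velocity $u$.

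The matrices $D_1,D_2$ are invertible and commute. Hence $Z\psi=(D_2\psi,-D_1\psi)$ maps $\mathbb R^Q$ bijectively onto $\ker B$, and

$$u=Z(Z^TAZ)^{-1}Z^Tf.$$

The left processor holds $f$ on the half $x_1\le q/2$, and the right processor holds the rest. Each knows $q$, $\mathrm{Pe}$ and the wind within distance 10 of its half. Each must output its half of an approximation $\tilde u$. A method has *accuracy* $\varepsilon$ if $\|\tilde u-u\|\le\varepsilon\|f\|$ for every wind and every $f$. Local computation is free.

**Definition 2.1.** A *linear method* with *setup size* $t\ge1$ and $r\ge1$ messages has two stages.

1. Before seeing $f$, the processors run any deterministic communication protocol [19] of at most $qt$ bits, in any number of rounds.
2. They then exchange $r$ real vectors with at most $q^4$ entries each, on a schedule fixed by the setup. Each vector sent, and each half of $\tilde u$, is a linear function of the processor's part of $f$ and of the vectors it has received. The coefficients may depend arbitrarily on its part of the wind and on the setup transcript.

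This covers preconditioned iterations whose parameters are chosen during the setup. For instance, an FSS step costs $O(1)$ messages, because the matrix it inverts does not depend on the wind. A triangular sweep that orders the left half first also costs $O(1)$ messages, as does a Schwarz step with exact solves on the two halves. A multigrid V-cycle with local smoothers costs $O(\log q)$ messages. GMRES is not linear in $f$ and falls under Section 5.

Choose a parameter $1\le\tau\le\mathrm{Pe}$ and split

$$\mathscr A=\begin{pmatrix}\tau^{-1}L+S&B^T\\-B&0\end{pmatrix}-\begin{pmatrix}(\tau^{-1}-\mathrm{Pe}^{-1})L&0\\0&0\end{pmatrix}.$$

The resulting iteration requires solves with $K=Z^T(\tau^{-1}L+S)Z$. This matrix couples nodes at distance at most 2. For $\mathrm{Pe}\le q$ it satisfies

$$\|K\|\le C,\qquad\psi^TK\psi\ge cq^{-5}\|\psi\|^2.\tag{2.1}$$

Let $\Gamma$ consist of the last two columns of the left half, and let $\Lambda$ be the rest of that half. Eliminating $\Lambda$ produces the dense matrix $\Sigma=K_{\Gamma\Lambda}K_{\Lambda\Lambda}^{-1}K_{\Lambda\Gamma}$, which we compress as follows.

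Partition $\Lambda$ into boxes. Each node at distance less than 8 from $\Gamma$ is a box by itself. For $i\ge3$, cut the strip at distances $[2^i,2^{i+1})$ along a square grid of spacing $y=2^{i-1}$. We call $y$ the *scale* of the resulting $O(q/y)$ rectangles. For a box $\omega$ of scale $y$, set

$$\mathcal H_\omega=\{\psi\in\mathbb R^Q:\ K\psi=0\text{ within distance }y\text{ of }\omega\}.$$

Fix $0<\eta\le1/q$. Let the columns of $V_\omega$ be the left singular vectors of the restriction map $\mathcal H_\omega\to\mathbb R^\omega$ whose singular values exceed $\eta$. For single-node boxes near $\Gamma$, put $V_\omega=1$. Let $V=\operatorname{diag}(V_\omega)$.

In the setup, the left processor sends the nonzero blocks of

$$V^TK_{\Lambda\Lambda}V,\qquad V^TK_{\Lambda\Gamma},\qquad K_{\Gamma\Lambda}V,$$

with entries rounded to multiples of $\eta$. Call the rounded matrices $K_1,K_2,K_3$. The right processor forms $\tilde\Sigma=K_3K_1^{-1}K_2$. Let $\tilde K$ be $K$ with $\Sigma-\tilde\Sigma$ added to its $(\Gamma,\Gamma)$ block.

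**The compressed shift-splitting (CSS) iteration method.** Starting from $u^{(0)}=0$, compute

$$u^{(k+1)}=u^{(k)}+Z\tilde K^{-1}Z^T(f-Au^{(k)}).\tag{2.2}$$

**Algorithm 2.1.** The system $\tilde K\psi=g$ is solved with two messages of length $2q$.

1. The left processor sends $g_\Gamma-K_{\Gamma\Lambda}K_{\Lambda\Lambda}^{-1}g_\Lambda$.
2. The right processor solves the reduced system on $Q\setminus\Lambda$, whose $(\Gamma,\Gamma)$ block is $K_{\Gamma\Gamma}-\tilde\Sigma$, and returns $\psi_\Gamma$.
3. The left processor computes $\psi_\Lambda=K_{\Lambda\Lambda}^{-1}(g_\Lambda-K_{\Lambda\Gamma}\psi_\Gamma)$.

## 3. Convergence and Cost Analysis

The main point is that the local spaces are small for every wind, however rough.

**Lemma 3.1.** *For a box of scale $y$, the matrix $V_\omega$ has at most $C(\tau y)^{1/2}\log^{3/2}(1/\eta)$ columns.*

*Proof.* By the min-max principle, it suffices to find a subspace of $\mathcal H_\omega$ of this codimension on which $\|\psi\|_\omega\le\eta\|\psi\|$. Let $d(x)$ be the distance from $x\in\mathbb Z^2$ to $\omega$. With $C_0$ large and $c_0$ small, put

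$$J=\lceil C_0\log(1/\eta)\rceil,\qquad\ell=\lfloor c_0(y/(\tau J))^{1/2}\rfloor.$$

If $\ell=0$, require $\psi=0$ where $d\in\{1,2\}$. These are $O(y)=O((\tau Jy)^{1/2})$ conditions. They force $\psi|_\omega=0$, because $K_{\omega\omega}$ is invertible.

Now let $\ell\ge1$. Tile $Q$ by rectangles with sides between $\ell$ and $2\ell$. For $R\subset\mathbb Z^2$ and $u=Z\psi$, let $e_R(\psi)$ be the sum of $|u(x)-u(x')|^2$ over the edges with both ends in $R$. Put $\Omega_j=\{d\le y(1-j/(2J))\}$. We construct subspaces

$$\mathcal H_\omega=\mathcal H_0\supset\mathcal H_1\supset\dots\supset\mathcal H_J,$$

and write $T_j$ for the trace of the quadratic form $e_{\Omega_j}$ on $\mathcal H_j$.

The set $\Omega_j\setminus\Omega_{j+1}$ contains at least $y/(100J\ell)$ disjoint rings of the form $R=\{a\le d\le a+21\ell\}$. Choose one with

$$\operatorname{tr}(e_R|_{\mathcal H_j})\le100(J\ell/y)T_j.\tag{3.1}$$

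There are $O(y/\ell)$ tiles meeting $R'=\{a+5\ell\le d\le a+16\ell\}$, and all lie in $R$. Define $\mathcal H_{j+1}$ by requiring $\psi,u_1,u_2$ to have mean zero on each of them. The discrete Poincaré inequality, applied to $u$ and then to $\psi$, gives on $\mathcal H_{j+1}$

$$\|u\|_{R'}+\ell^{-1}\|\psi\|_{R'}\le C\ell\,e_R^{1/2}.\tag{3.2}$$

Let $\chi$ equal 1 for $d\le a+10\ell$, equal 0 for $d\ge a+11\ell$, and be linear in $d$ between these values. Then $Z(\chi\psi)=\chi u+\rho$. The remainder $\rho$ is supported within distance 1 of the transition region, and $\|\rho\|\le C\ell e_R^{1/2}$. Since $\psi\in\mathcal H_\omega$,

$$0=(\chi\psi)^TK\psi=(\chi u+\rho)^T(\tau^{-1}L+S)u.$$

The wind is divergence-free, so both $Su$ and $Lu$ are bounded pointwise by neighboring differences of $u$. The terms containing $\rho$ are therefore at most $C\ell e_R$ in modulus. By skew-symmetry and (3.2),

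$$|(\chi u)^TSu|=\Big|\sum_{\{x,x'\}}w(x,x')(\chi(x)-\chi(x'))\,u(x)\cdot u(x')\Big|\le C\ell e_R.$$

Summation by parts gives

$$(\chi u)^TLu\ge e_{\Omega_{j+1}}-C\ell^{-1}\|u\|_{R'}e_R^{1/2}\ge e_{\Omega_{j+1}}-Ce_R.$$

Thus $e_{\Omega_{j+1}}\le C\tau\ell e_R$ on $\mathcal H_{j+1}$. Taking traces and using (3.1), we obtain $T_{j+1}\le Cc_0^2T_j\le T_j/2$.

As $T_0\le Cq^2$, we have $e_\omega(\psi)\le Cq^22^{-J}\|\psi\|^2$ on $\mathcal H_J$. Finally, require $\psi,u_1,u_2$ to have mean zero on $\omega$. Then $\|\psi\|_\omega\le Cq^2e_\omega^{1/2}\le\eta\|\psi\|$. The total number of conditions is $O(Jy/\ell)=O((\tau y)^{1/2}J^{3/2})$. □

**Theorem 3.1.** *Let $1\le\tau\le\mathrm{Pe}\le q$, and let $\eta=q^{-C_*}$ for a sufficiently large absolute constant $C_*$. Then CSS is a linear method with setup size $O(\tau\log^5q)$. For every wind, each step contracts the error in the norm $\|v\|_L=(v^TLv)^{1/2}$ by a factor at most $1-\tau/(2\mathrm{Pe})$. Accuracy $\varepsilon<1$ is reached with*

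$$O\big((\mathrm{Pe}/\tau)\log(q/\varepsilon)\big)$$

*messages, each of length $O(q)$.*

*Proof.* Each box is coupled by $K$ to $O(1)$ boxes, all of comparable scale. By Lemma 3.1, the number of entries sent in the setup is at most

$$Cq+C\sum_y(q/y)\,\tau y\log^3q=O(q\tau\log^4q).$$

Each entry takes $O(\log q)$ bits.

Let $\psi=K_{\Lambda\Lambda}^{-1}K_{\Lambda\Gamma}g$, extended by zero. It lies in every $\mathcal H_\omega$, so its distance from the range of $V$ is at most $q\eta\|\psi\|$. Céa's lemma and (2.1) give $\|\Sigma-\tilde\Sigma\|\le q^C\eta$ before rounding. Rounding perturbs each of the three matrices by at most $q^2\eta$, so the same form of bound holds afterwards. Consequently $\|\tilde K^{-1}-K^{-1}\|\le q^C\eta$, with $C$ independent of $C_*$.

Put $H=Z^TLZ$. The exact iteration matrix on stream functions is

$$I-K^{-1}Z^TAZ=(\tau^{-1}-\mathrm{Pe}^{-1})K^{-1}H.$$

The symmetric part of $K$ is $H/\tau$, so this matrix has $H$-norm at most $1-\tau/\mathrm{Pe}$. Replacing $K$ by $\tilde K$ adds at most $q^C\eta\le\tau/(2\mathrm{Pe})$. The step count follows from $\|u\|\le Cq^3\|f\|$ and $cq^{-1}\|v\|\le\|v\|_L\le C\|v\|$. Each step uses $O(1)$ messages of length $O(q)$. □

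In particular, for bounded $\mathrm{Pe}$ both the setup size and the number of messages are polylogarithmic, although the Reynolds number is of order $q$.

## 4. Lower Bound for Linear Methods

We first build winds for which solving (1.1) multiplies a long chain of matrices, held alternately by the two processors. We then show that a small setup cannot shorten this computation much.

### 4.1. Winds that multiply matrices

Let $\mathcal G$ be a finite subgraph of the square lattice with degrees at most 3. For an antisymmetric divergence-free flux $\phi$ on its edges, put

$$(S_\phi\zeta)(x)=\sum_{y\sim x}\phi(x,y)\zeta(y).$$

The next lemma reproduces this scalar operator inside $\ker B$.

**Lemma 4.1.** *After magnification by an absolute constant, $\mathcal G$ can be redrawn in the lattice with the following property. Suppose that the drawing lies in $Q$ at distance at least 5 from the boundary, and let $S$ be the convection matrix obtained by sending each flux $\phi(x,y)$ along the drawn edge. There are maps $E,E_0$, independent of $\phi$ and of norm at most $C$, such that*

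$$BE=0,\qquad SE=E_0S_\phi,\qquad E_0^TE=I.$$

*The field $E_0\zeta$ is supported at the images of the vertices where $\zeta\ne0$.*

*Proof.* Magnify by a large odd integer. Near each vertex, redraw the edges so that they leave it only to the left, to the right or downward. There are finitely many local configurations, so a fixed magnification suffices.

Insert one *valve* in each edge. At a valve, the path reaches a node $v$ horizontally from the left. It splits into two branches through $v+e_1$ and $v+e_2$, each carrying half the flux. The branches rejoin at $v+e_1+e_2$, and the path continues to the right. Make all straight segments at least 5 long. Keep segments at least 5 apart unless they meet at a corner, a vertex or a valve.

Let $e=(1,-1)/\sqrt2$, and let $E_0\zeta$ equal $\zeta(x)e$ at the image of $x$. Every drawn edge $xy$ has odd length. Label its nodes alternately by $\zeta(x)$ and $\zeta(y)$, giving the two middle nodes of the valve the same label. Write $\lambda(z)$ for the label of $z$.

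Suppose that $u(z)=\lambda(z)e$ on the drawing, except that at the two middle nodes of a valve only the average of $u$ is so prescribed. Then $Su$ vanishes inside each edge, $Su=E_0S_\phi\zeta$, and $E_0^Tu=\zeta$. It remains to find such a field of the form $u=Z\psi/\sqrt2$.

At an ordinary node $z$, the condition reads

$$\psi(z+e_1)=\psi(z+e_2)=\psi(z)+\lambda(z).\tag{4.1}$$

It fixes $\psi$ on the triangle $\{z,z+e_1,z+e_2\}$ up to a constant. Deleting the middle nodes of the valves leaves trees of bounded size, and triangles from different trees are disjoint. In each tree, set $\psi=0$ at one node and match the constants along the tree edges.

The only other triangles that meet belong to pairs $z=v+e_1$, $z'=v+e_2$, which share the point $v'=v+e_1+e_2$. Such a pair has a common neighbor in the tree, either $v'$ or $v$. If it is $v'$, consistency at $v'$ has already been imposed. If it is $v$, then $v$ is a corner inside an edge, since no edge leaves a vertex upward. Hence $\lambda(z)=\lambda(z')$, and (4.1) gives the same value at $v'$ along both routes.

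At a valve starting at $v$, the points $v+2e_1$ and $v+2e_2$ belong to no ordinary triangle. The values of $\psi$ there control $u_2(v+e_1)$ and $u_1(v+e_2)$, respectively. Choose them to obtain the required average, and set $\psi=0$ at all remaining points. The map $E:\zeta\mapsto u$ is linear and local, with bounded coefficients. □

Color the vertices of the unmagnified lattice like a chessboard. A *wire* is a path carrying unit flux. A *forward signal* is a function on the black vertices, and a *backward signal* is a function on the white ones. Along a wire, $S_\phi\zeta=0$ says that the signal is constant.

A *gate* occupies one lattice square between two adjacent wires flowing in the same direction. Number the wires so that the upstream corner on wire 1 is black. Send flux $a\ne-1$ from wire 1 to wire 2 across the upstream side of the square, and return it across the downstream side. The other two sides then carry $1-a$ and $1+a$.

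For a forward signal with incoming values $(x_1,x_2)$ and outgoing values $(y_1,y_2)$, the equations at the two white corners are

$$(1+a)y_2=ax_1+x_2,\qquad y_1=(1-a)x_1+ay_2.$$

Thus $y=g_\lambda x$, where

$$g_\lambda=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad\lambda=\frac{1-a}{1+a}.$$

The equations at the black corners show that the same symmetric matrix carries a backward signal upstream.

We use only $\lambda\in[0,3]\cup\{-2\}$, so all fluxes are at most 4 in modulus. Gates are placed on disjoint squares, so degrees are at most 3. Two successive gates with $\lambda=-2$ and $\lambda=1/2$ swap the signals on two wires.

Encode $v\in\mathbb R^n$ on $2n$ wires as $\iota v=(v_1,-v_1,\dots,v_n,-v_n)$. An arrangement of gates *realizes* $G$ if it carries $\iota v$ forward to $\iota Gv$ and backward to $\iota G^Tv$.

**Lemma 4.2.** *A fixed arrangement of gates on $2n$ wires of length $O(n)$ realizes every $G\in\mathbb R^{n\times n}$ with $\|G\|\le3$, for suitable gate parameters. A signal entering either end as $\iota v$ has norm at most $C\|v\|$ on every cross-section.*

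*Proof.* A gate on wires $2i-1,2i$ multiplies $v_i$ by $\lambda$. To act on two adjacent coordinates, swap the middle two of their four wires, apply $g_\lambda$ to both pairs, and swap back. This realizes $g_\lambda$ on those coordinates.

With $D=\operatorname{diag}(2,1)$, we can therefore realize the four families

$$\operatorname{diag}(\lambda,1),\qquad\operatorname{diag}(1,\lambda),\qquad g_\lambda,\qquad Dg_\lambda D^{-1}.$$

Their derivatives at $\lambda=1$ span $\mathbb R^{2\times2}$. By the inverse function theorem, products of one member of each family, with parameters in $[1/2,2]$, cover a neighborhood of $I$. Every plane rotation is a fixed power of a rotation in that neighborhood. Hence a fixed finite pattern realizes all rotations of two adjacent coordinates, with bounded intermediate signals.

By parallel Givens elimination [24], an orthogonal matrix is a product of a diagonal sign matrix and $O(n)$ layers of disjoint adjacent rotations, in a fixed pattern. Apply this to both orthogonal factors in the singular value decomposition of $G$. □

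**Theorem 4.1.** *There is a constant $C_1$ such that the following holds whenever $C_1Pmn\le q$. There are matrices $F,F'$ with $Pn$ columns, of norm at most $C$ and supported in the left half of the grid. To all matrices*

$$G_j=\operatorname{diag}(G_{1,j},\dots,G_{P,j}),\qquad G_{a,j}\in\mathbb R^{n\times n},\quad\|G_j\|\le3,\quad1\le j\le m,$$

*there corresponds a wind with two properties.*

*(1) The left processor's part of the wind depends only on the $G_j$ with even $j$. The right processor's part depends only on those with odd $j$.*

*(2) For $f=Fb$, the solution of (1.1) satisfies*

$$\|F'^Tu-G_m\cdots G_1b\|\le\frac{Cn}{\mathrm{Pe}}\Big(\sum_{j=0}^m\|G_j\cdots G_1b\|^2\Big)^{1/2}\Big(\sum_{j=0}^m\|G_m\cdots G_{j+1}\|^2\Big)^{1/2}.\tag{4.2}$$

*Proof.* Bend a band of $2n$ parallel wires into a meander of horizontal stretches joined by nested U-turns. Each stretch crosses the interface and has length and height $O(n)$. Close the band by a return path on the left. Use $P$ consecutive groups of $m+2$ stretches, called *chains*. After magnification, the band fits in $Q$ if $C_1$ is large.

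A *reset* consists of a gate with $\lambda=0$ on each pair of wires $2i-1,2i$. It annihilates every signal $\iota v$ in both directions. In the order of the flow, chain $a$ contains:

- a reset, followed by one white *source* vertex per wire;
- the arrangements realizing $G_{a,1},\dots,G_{a,m}$, one per stretch;
- one black *receiver* vertex per wire, followed by a reset.

Put the sources and receivers in the left half. Put the $j$th arrangement on the right for odd $j$ and on the left for even $j$, more than 20 nodes from the interface. This gives (1). The gate parameters can be chosen as Borel functions of the matrices.

Dividing the fluxes and $f$ by 4 produces an admissible wind. Equivalently, we may keep the present fluxes and take $A=\delta L+S$ with $\delta=4/\mathrm{Pe}$.

Let $\sigma$ equal $\iota b$ on the sources, and let $\sigma'$ equal $\iota z$ on the receivers, where $b,z\in\mathbb R^{Pn}$. Define $Fb=E_0\sigma$ and $F'z=E_0\sigma'/2$. Propagate a forward signal $\zeta$ from the sources to the next resets, and a backward signal $\xi$ from the receivers to the preceding resets. Then

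$$S_\phi\zeta=\sigma,\qquad S_\phi\xi=-\sigma',\qquad\sigma'^T\zeta=2z^TG_m\cdots G_1b.$$

By Lemma 4.2,

$$\|\zeta\|^2\le Cn\sum_j\|G_j\cdots G_1b\|^2,\qquad\|\xi\|^2\le Cn\|z\|^2\sum_j\|G_m\cdots G_{j+1}\|^2.$$

The fields $u_0=E\zeta$ and $v_0=E\xi$ lie in $\ker B$, and $f=Su_0$. Thus

$$v^T\big(\delta Lu+S(u-u_0)\big)=0\qquad(v\in\ker B).$$

Taking $v=u-u_0$ gives $\|u\|_L\le\|u_0\|_L$. Taking $v=v_0$ and using $S^Tv_0=E_0\sigma'$ gives

$$|(E_0\sigma')^Tu-\sigma'^T\zeta|=\delta|v_0^TLu|\le C\delta\|\xi\|\|\zeta\|.$$

Maximizing over unit vectors $z$ proves (4.2). □

### 4.2. The separation rank of a matrix product

Write $\mathsf D(\mu\|\mu_0)$ for relative entropy. We use its chain rule and the variational inequality

$$\mathbb E_\mu\varphi\le\mathsf D(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^{\varphi}.\tag{4.3}$$

For a positive semidefinite matrix $\rho$ of trace one, let $\mathsf H(\rho)=-\operatorname{tr}\rho\log\rho$. If $\rho$ acts on a tensor product, $\mathsf H(\mathcal U)$ is the entropy of its partial trace onto the factor $\mathcal U$. Put $\mathsf H(\mathcal U|\mathcal V)=\mathsf H(\mathcal{UV})-\mathsf H(\mathcal V)$.

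**Lemma 4.3** ([21]). *The conditional entropy $\mathsf H(\mathcal U|\mathcal V)$ is concave in $\rho$, and $\mathsf H(\mathcal U|\mathcal V)\ge\mathsf H(\mathcal U|\mathcal{VW})$.*

If $\rho$ has rank one, complementary groups of factors have equal entropy, by the singular value decomposition.

Let $\mu_0$ be the law of a Haar-distributed matrix in $SO(n)$ after rounding to a finite subset of $SO(n)$, with Frobenius error at most 1.

**Lemma 4.4.** *Let $n\ge3$, let $G\sim\mu$ with $\mathsf D(\mu\|\mu_0)=dn^2$, and put $z=\operatorname{vec}(G)/\sqrt n$. Then*

$$\mathsf H(\mathbb E\,zz^T)\ge\big(\tfrac32-Cn^{-1/2}-Cd\big)\log n.$$

*Proof.* Let $\Pi$ project onto the eigenvectors of $\mathbb Ezz^T$ with eigenvalue above $n^{-3/2}$. Its rank is at most $n^{3/2}$. Under Haar measure, $\mathbb E\|\Pi z\|^2\le n^{-1/2}$, and $\|\Pi z\|$ is $n^{-1/2}$-Lipschitz in the Frobenius norm.

A 1-Lipschitz function on $SO(n)$ exceeds its mean by $s$ with probability at most $e^{-cns^2}$ [22, Chapter 5]. Allowing for the rounding, we get

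$$\mathbb E_{\mu_0}\exp\big(cn^2(\|\Pi z\|-2n^{-1/4})_+^2\big)\le2.$$

By (4.3), $\mathbb E_\mu\|\Pi z\|^2\le C(n^{-1/2}+d)$. The rest of the trace is carried by eigenvalues at most $n^{-3/2}$, which gives the bound. □

**Theorem 4.2.** *There are constants $n_0,d_0>0$ with the following property. Let $n\ge n_0$ and let $m$ be even. Let $X=(G_2,G_4,\dots,G_m)$ and $Y=(G_1,G_3,\dots,G_{m-1})$ be independent tuples of $n\times n$ matrices whose joint law has relative entropy at most $d_0mn^2$ with respect to $\mu_0^{\otimes m}$. Suppose that*

$$\Big\|G_m\cdots G_1-\sum_{i=1}^NT_i(X)g_i(Y)\Big\|\le\frac14\quad\text{almost surely},\tag{4.4}$$

*with matrix-valued $T_i$ and scalar $g_i$. Then $\log(2N)\ge\frac3{16}m\log n$.*

*Proof.* Let $\pi,\pi'$ be the laws of $X,Y$, and put $W_j=G_j\cdots G_1$. Define unit tensors

$$\Psi_j=\sum_{X,Y}\sqrt{\pi(X)\pi'(Y)/n}\;e_X\otimes e_Y\otimes W_j\ \in\ \mathcal X\otimes\mathcal Y\otimes\mathcal O\otimes\mathcal I.$$

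Here $\mathcal O$ and $\mathcal I$ carry the row and column indices of $W_j$. Let $\mathsf H_j$ refer to $\Psi_j\Psi_j^T$, and set $s_j=\mathsf H_j(\mathcal O|\mathcal Y)$.

For even $j$, the passage from $\Psi_{j-1}$ to $\Psi_j$ is an orthogonal map on $\mathcal{XO}$, so it preserves $\mathsf H(\mathcal Y)$. For odd $j$ it is an orthogonal map on $\mathcal{YO}$, so it preserves $\mathsf H(\mathcal{YO})$ and increases $\mathsf H(\mathcal Y)$ by $s_{j-1}-s_j$. Since $\mathsf H_0(\mathcal Y)=0$ and $s_0=\log n$,

$$\mathsf H_m(\mathcal Y)=\log n+\sum_{j=1}^{m-1}(-1)^js_j.\tag{4.5}$$

Let $\rho_j$ be the second-moment matrix of $\operatorname{vec}(G_j)/\sqrt n$ conditional on $G_{j-2},G_{j-4},\dots$. We claim that

$$(-1)^js_j\ge\mathbb E\,\mathsf H(\rho_j)-\log n.\tag{4.6}$$

Let $j$ be even. Lemma 4.3 gives $s_j\ge\mathsf H_j(\mathcal O|\mathcal{YI})$. The partial trace onto $\mathcal{YOI}$ is an average over $X$. By concavity, it suffices to evaluate the conditional entropy with $G_2,\dots,G_{j-2}$ fixed. The partial trace is then the image of $\rho_j$ under the isometry

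$$\mathcal I\to\mathcal Y\otimes\mathcal I,\qquad v\mapsto\sum_Y\sqrt{\pi'(Y)}\,e_Y\otimes W_{j-1}^Tv,$$

which leaves $\mathcal O$ untouched. The partial trace of $\rho_j$ onto $\mathcal I$ is $I/n$, so the conditional entropy equals $\mathsf H(\rho_j)-\log n$. This proves (4.6) for even $j$.

For odd $j$, passing to complementary factors gives $-s_j=\mathsf H_j(\mathcal O|\mathcal{XI})$. The same argument applies with $X$ and $Y$ exchanged.

By the chain rule, the expected relative entropies of the conditional laws defining the $\rho_j$ sum to at most $d_0mn^2$. Lemma 4.4, (4.5) and (4.6) yield

$$\mathsf H_m(\mathcal Y)\ge\big(\tfrac12-Cn^{-1/2}-Cd_0\big)m\log n\ge\tfrac14m\log n.$$

Now view $\Psi_m$ as a matrix with rows indexed by $Y$. Its squared singular values form a probability vector of entropy $\mathsf H_m(\mathcal Y)$. Its rank is at most $n^m$, since $W_m$ is linear in each of the $m/2$ matrices in $Y$. By (4.4), it lies within Frobenius distance $1/4$ of a matrix of rank at most $N$. The squared singular values after the $N$th therefore sum to at most $1/16$, and

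$$\mathsf H_m(\mathcal Y)\le\log2+\log N+\tfrac1{16}m\log n.$$

Comparing the two bounds completes the proof. □

### 4.3. The trade-off

**Theorem 4.3.** *There is an absolute constant $\varepsilon_0>0$ such that, for $1\le t\le\mathrm{Pe}\le q$, every linear method with accuracy $\varepsilon_0$ and setup size $t$ uses*

$$r\ge c\,\frac{\mathrm{Pe}}t\cdot\frac{\log(2t)}{\log q}$$

*messages.*

*Proof.* With $C_2$ large and $c_2$ small, put

$$n=\lceil C_2t\rceil,\qquad m=2\lfloor c_2\mathrm{Pe}/n\rfloor.$$

If $m=0$, the claim follows from $r\ge1$. Otherwise, put $P=\lfloor q/(C_1mn)\rfloor\ge1$. Use the winds of Theorem 4.1, with all $G_{a,j}$ drawn independently from $\mu_0$. Let $X$ and $Y$ be the matrices of the left and right processors.

Some setup transcript has probability at least $2^{-qt}$. The inputs producing it form a product set [19]. Conditioned on this transcript, $X$ and $Y$ are therefore still independent, and their joint law has relative entropy at most $qt$. Relative entropy with respect to a product measure is superadditive. Hence the matrices of some chain $a$ have relative entropy at most

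$$qt/P\le2C_1mnt\le d_0mn^2.$$

Let $T(X,Y)$ be the $a$th diagonal block of the linear map $b\mapsto F'^T\tilde u$. All $G_j$ are orthogonal, so (4.2) gives

$$\|T-G_{a,m}\cdots G_{a,1}\|\le C\varepsilon_0+Cmn/\mathrm{Pe}\le\tfrac14.$$

Expand $T$ as a sum over the paths from input to output through the messages. A path uses at most one entry of each message, so there are at most $N=(q^4+1)^r$ paths. Each coefficient on a path depends on $X$ alone or on $Y$ alone. The input and output both belong to the left processor. Thus $T=\sum_{i\le N}T_i(X)g_i(Y)$.

Take the conditional expectation given the matrices of chain $a$. Independence of $X$ and $Y$ preserves this form, and convexity preserves the error bound. Theorem 4.2 now gives $r\log q\ge cm\log n$, which is the assertion. □

Combining Theorems 3.1 and 4.3 gives the main result.

**Theorem 4.4.** *Let $1\le\mathrm{Pe}\le q$, and let $r^*(t)$ be the least number of messages of a linear method with accuracy $\varepsilon_0$ and setup size $t$. If $C\log^5q\le t\le\mathrm{Pe}$, then*

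$$\frac{c\,\mathrm{Pe}}{\log q}\le t\,r^*(t)\le C\,\mathrm{Pe}\,\log^6q.$$

*Moreover, for every such $\mathrm{Pe}$,*

$$c\,(\mathrm{Pe}/\log q)^{1/2}\le\inf_{t\ge1}\big(t+r^*(t)\big)\le C\,\mathrm{Pe}^{1/2}\log^5q.$$

*Proof.* The lower bounds follow from Theorem 4.3. For the upper bounds, use CSS with $\tau=t/(C\log^5q)$ and $\tau=\mathrm{Pe}^{1/2}$, respectively. □

There is also a consequence for condition numbers. Suppose that a preconditioner $\mathscr P^{-1}$ is applied with $r_0\ge1$ linear messages after a setup of size $t\le\mathrm{Pe}\le q$. Suppose also that the singular values of $\mathscr P^{-1}\mathscr A$ lie in $[1,\kappa]$ for every wind. Reversing the messages applies $\mathscr P^{-T}$. Since the solution has norm at most $q^C\|f\|$, Chebyshev iteration on the normal equations reaches accuracy $\varepsilon_0$ in $O(\kappa\log q)$ steps. Theorem 4.3 then gives

$$\kappa\ge\frac{c\,\mathrm{Pe}}{r_0\,t\log^2q}.$$

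## 5. Lower Bound for Arbitrary Methods

We now allow each message to be an arbitrary measurable function of the sender's data, earlier messages and random bits. Messages are self-delimiting bit strings, and setup messages are counted with the others. This model includes finite-precision implementations of Krylov methods with arbitrary preconditioners.

Write $\mathsf h$ for differential entropy, $\mathsf I$ for mutual information, and $\varsigma$ for the uniform probability measure on the unit sphere of $\mathbb R^n$.

**Lemma 5.1** ([11]). *Let $g\in\mathbb R^n$ be random, with finite second moment and finite entropy. If unit vectors $\theta_i$ and weights $c_i\ge0$ satisfy $\sum_ic_i\theta_i\theta_i^T=I$, then $\mathsf h(g)\le\sum_ic_i\mathsf h(g\cdot\theta_i)$.*

**Lemma 5.2.** *Let $G\in\mathbb R^{n\times n}$ be random, with finite second moment and finite entropy. Let $\theta$ be an independent unit vector whose law has relative entropy $D<\infty$ with respect to $\varsigma$. Then*

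$$\mathsf h(G\theta\mid\theta)\ge\mathsf h(G)/n-D.$$

*Proof.* We use Tyler's normalization [27]. Minimize $\mathbb E\log\|T\theta\|$ subject to $\det T=1$. A minimizer exists because (4.3) bounds $\mathbb E\log|v\cdot\theta|$ from below, uniformly over unit vectors $v$. The first-order condition says that $\theta'=T\theta/\|T\theta\|$ satisfies $n\mathbb E\theta'\theta'^T=I$.

Lemma 5.1 extends from finite sums to this average. Indeed, the function $v\mapsto(vv^T,\mathsf h(g\cdot v))$ is bounded on the sphere, so its mean is a finite convex combination of its values. Applying the lemma to $T^{-T}g$, for $g$ independent of $\theta$, gives

$$n\,\mathsf h(g\cdot\theta\mid\theta)\ge\mathsf h(g)+n\mathbb E\log\|T\theta\|\ge\mathsf h(g)-D.$$

The last step uses (4.3) and $\int\|Tv\|^{-n}d\varsigma(v)=1$.

If $g_1,\dots,g_n$ are the rows of $G$, then

$$\mathsf h(G\theta\mid\theta)\ge\sum_i\mathsf h(g_i\cdot\theta\mid\theta,g_1,\dots,g_{i-1}).$$

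Apply the preceding bound to each conditional law and sum. □

**Theorem 5.1.** *There is an absolute constant $\varepsilon_1>0$ with the following property. Let $1\le\mathrm{Pe}\le q$ and $t\ge\log q$. Suppose that an algorithm uses at most $r\ge1$ messages and $qt$ bits in total, and that for every wind and every $f$ it achieves $\|\tilde u-u\|\le\varepsilon_1\|f\|$ with probability at least $2/3$. Then*

$$r^{5/2}t\ge c\,\mathrm{Pe}.$$

*In particular, if every message has at most $qs$ bits, with $s\ge\log q$, then $r\ge c(\mathrm{Pe}/s)^{2/7}$.*

*Proof.* Assume that $r^{5/2}t<c\,\mathrm{Pe}$. By merging messages and adding empty ones, we may assume that they are $M_1,\dots,M_m$, with $m\le r+2$ odd, and that the left processor sends exactly those of odd index. With $C_3$ large, put

$$k=\lceil C_3t\rceil,\qquad n=mk,\qquad P=\lfloor q/(C_1mn)\rfloor.$$

Then $P\ge1$ if $c$ is small.

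Let the $G_{a,j}$ have independent $N(0,1/n)$ entries. Use the wind of Theorem 4.1, with each processor replacing any of its matrices of norm above 3 by $I$. Take $f=Fb$ with $b=(e_1,\dots,e_1)$. Fix the algorithm's random bits so that it succeeds with probability at least $2/3$ over the matrices. Write

$$F'^T\tilde u=(y_1,\dots,y_P),\qquad v_a=G_{a,m}\cdots G_{a,1}e_1.$$

*Step 1: the output carries much information about the $v_a$.* Let $\Pi$ be a product of at most $m$ of the independent Gaussian matrices, and let $g\sim N(0,I/n)$ be independent of it. Gaussian moments give

$$\Big(\frac k{en}\Big)^k\mathbb E\|\Pi\|^{2k}\le\mathbb E\|\Pi g\|^{2k}\le\prod_{i=0}^{k-1}\Big(1+\frac{2i}n\Big)^{m+1}\le e^{2k}.$$

Hence $\mathbb E\|\Pi\|^{2k}\le(e^3m)^k$. As $k\ge\log P$, the maximum of $\|\Pi\|^2$ over $P$ such products has mean at most $e^4m$.

The two sums in (4.2) therefore have means at most $(m+1)P$ and $Cm^2$. Also, each Gaussian matrix has norm above 3 with probability at most $e^{-n/2}$. By Markov's inequality, with probability at least $1/2$,

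$$\Big(\frac1P\sum_a\|y_a-v_a\|^2\Big)^{1/2}\le C\varepsilon_1+\frac{Cnm^{3/2}}{\mathrm{Pe}}\le\frac1{100}.$$

The variable $\|v_a\|^2$ has mean 1 and variance $O(1/k)$. Thus, for a uniformly chosen $a$, with probability at least $1/4$ we have $\|y_a-v_a\|\le1/10$ and $\|v_a\|\ge1/2$. On that event, $v_a/\|v_a\|$ lies in a spherical cap determined by $y_a$, of measure at most $e^{-n/4}$. Its unconditional law is $\varsigma$, so (4.3) gives

$$\frac1P\sum_a\mathsf I\big(v_a/\|v_a\|;\,y_a\big)\ge\frac n{16}-\log2.\tag{5.1}$$

*Step 2: the messages cannot supply this information.* Fix $a$ and suppress it from the notation. Put $\theta_0=e_1$ and

$$\theta_j=\frac{G_j\theta_{j-1}}{\|G_j\theta_{j-1}\|},\qquad\mathcal F_j=(M_1,\theta_1,M_2,\dots,\theta_{j-1},M_j),\qquad D_j=\mathsf I(\theta_j;\mathcal F_j).$$

Each item in $\mathcal F_j$ is a function of one processor's data and the preceding items. The two processors' data are therefore independent given $\mathcal F_j$. Also $D_1=0$, since $M_1$ and $\theta_1$ come from different processors.

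Given $\mathcal F_j$, the pair $(\theta_j,M_{j+1})$ is determined by the owner of $G_j$, and is thus independent of $G_{j+1}$. Unconditionally, $G_{j+1}\theta_j$ has entropy $\mathsf h(G_{j+1})/n$. Data processing and Lemma 5.2, applied given $\mathcal F_j$, yield

$$D_{j+1}\le\frac{\mathsf h(G_{j+1})}n-\mathsf h(G_{j+1}\theta_j\mid\mathcal F_j,\theta_j)\le D_j+\frac1n\mathsf I(G_{j+1};\mathcal F_j).$$

Order all the matrices first by chain and then by $j$, and let $M$ be the whole transcript. The list $\mathcal F_j$ is determined by $M$ and the predecessors of $G_{a,j+1}$. Since the matrices are independent,

$$\mathsf I(G_{a,j+1};\mathcal F_j)\le\mathsf I(G_{a,j+1};M\mid\text{its predecessors}).$$

By the chain rule, the right sides sum over $a$ and $j$ to at most $qt$.

Since $m$ is odd, $G_m$ belongs to the right processor, whereas $y_a$ is computed by the left. Hence $\theta_m$ and $y_a$ are independent given $\mathcal F_m$, and $\mathsf I(\theta_m;y_a)\le D_m$. The left side of (5.1) is therefore at most

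$$\frac{qt}{Pn}\le2C_1mt\le\frac{2C_1}{C_3}\,n.$$

This contradicts (5.1) when $C_3$ is large. The last assertion follows by taking $t=rs$. □

## 6. Conclusion

For the central-difference Oseen problem with $1\le\mathrm{Pe}\le q$, the optimal product of setup size and number of messages for linear methods is $\mathrm{Pe}$, up to logarithmic factors, in the range of Theorem 4.4. A shift-splitting iteration attains it. In the worst case over winds, no change of splitting, smoother or coarse space removes the slowdown caused by a dominant skew-symmetric part unless it also communicates correspondingly more. Nonlinear acceleration cannot remove the polynomial dependence either.

The exponent in Theorem 5.1 does not match the upper bound, and whether nonlinear methods obey the sharp trade-off remains open. The lower bounds do not address smooth winds or stabilized discretizations. The upper bound concerns communication only: CSS uses exact solves on the two halves, and no claim is made about its arithmetic cost or its performance in experiments.

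## References

[1] A. Ambainis, L. J. Schulman, A. Ta-Shma, U. Vazirani and A. Wigderson, *The quantum communication complexity of sampling*, SIAM J. Comput., 32 (2003), pp. 1570–1585.

[2] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, Adv. Neural Inf. Process. Syst., 28 (2015).

[3] I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul., 9 (2011), pp. 373–406.

[4] Z.-Z. Bai, G. H. Golub and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603–626.

[5] Z.-Z. Bai, J.-F. Yin and Y.-F. Su, *A shift-splitting preconditioner for non-Hermitian positive definite matrices*, J. Comput. Math., 24 (2006), pp. 539–552.

[6] M. Bebendorf and W. Hackbusch, *Existence of H-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95 (2003), pp. 1–28.

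[7] M. Benzi, G. H. Golub and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), pp. 1–137.

[8] M. Benzi and M. A. Olshanskii, *An augmented Lagrangian-based approach to the Oseen problem*, SIAM J. Sci. Comput., 28 (2006), pp. 2095–2113.

[9] S. C. Brenner, *Lower bounds in domain decomposition*, Lect. Notes Comput. Sci. Eng., 55 (2007), pp. 27–39.

[10] Y. Cao, S. Li and L.-Q. Yao, *A class of generalized shift-splitting preconditioners for nonsymmetric saddle point problems*, Appl. Math. Lett., 49 (2015), pp. 20–27.

[11] E. A. Carlen and D. Cordero-Erausquin, *Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities*, Geom. Funct. Anal., 19 (2009), pp. 373–405.

[12] R. Cleve, W. van Dam, M. Nielsen and A. Tapp, *Quantum entanglement and the communication complexity of the inner product function*, Theoret. Comput. Sci., 486 (2013), pp. 11–19.

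[13] Y. Dagan, G. Kur and O. Shamir, *Space lower bounds for linear prediction in the streaming model*, arXiv:1902.03498, 2019.

[14] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[15] Q.-Y. Dou, J.-F. Yin and Z.-Y. Liao, *A fast shift-splitting iteration method for nonsymmetric saddle point problems*, East Asian J. Appl. Math., 7 (2017), pp. 172–191.

[16] H. C. Elman, D. J. Silvester and A. J. Wathen, *Performance and analysis of saddle point preconditioners for the discrete steady-state Navier–Stokes equations*, Numer. Math., 90 (2002), pp. 665–688.

[17] P. W. Hemker, *Mixed defect correction iteration for the accurate solution of the convection diffusion equation*, in Multigrid Methods, Lecture Notes in Math. 960, Springer, 1982, pp. 485–501.

[18] L. A. Krukier, B. L. Krukier and Z.-R. Ren, *Generalized skew-Hermitian triangular splitting iteration methods for saddle-point linear systems*, Numer. Linear Algebra Appl., 21 (2014), pp. 152–170.

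[19] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[20] R. Kyng and P. Zhang, *Hardness results for structured linear systems*, Proc. 58th IEEE FOCS, 2017.

[21] E. H. Lieb and M. B. Ruskai, *Proof of the strong subadditivity of quantum-mechanical entropy*, J. Math. Phys., 14 (1973), pp. 1938–1941.

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[23] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993), pp. 211–219.

[24] A. H. Sameh and D. J. Kuck, *On stable parallel linear system solvers*, J. ACM, 25 (1978), pp. 81–91.

[25] A. Saunier, L. Agelas, A. Anciaux Sedrakian, I. Ben Gharbia and X. Claeys, *Hierarchical matrix approximability of inverse of convection dominated finite element matrices*, arXiv:2512.04824, 2025.

[26] E. Solomonik, E. Carson, N. Knight and J. Demmel, *Tradeoffs between synchronization, communication, and work in parallel linear algebra computations*, Technical Report UCB/EECS-2014-8, 2014.

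[27] D. E. Tyler, *A distribution-free M-estimator of multivariate scatter*, Ann. Statist., 15 (1987), pp. 234–251.

[28] S. S. Vempala, R. Wang and D. P. Woodruff, *The communication complexity of optimization*, arXiv:1906.05832, 2019.
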